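# SHARP RATES FOR LINEAR FUNCTIONALS AND GENERIC FAILURE OF THE BERNSTEIN-VON MISES THEOREM IN NONPARAMETRIC INVERSE SCATTERING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a linear functional $\int q\psi$ of a refractive index from $N$ noisy far-field measurements, taken at one frequency and in uniformly random directions, in dimension two or three. The medium ranges over a ball of $H^s\cap L^\infty$, $s\ge0$, of perturbations supported in a fixed ball $K$, around a background that is $H^s$ near $K$. For a homogeneous background and every $\psi\in H^{s+2}$ not identically zero on $K$, the minimax rate is exactly $(\log\log N/\log N)^{2s+2}$, and suitable posterior means attain it. If the background is only constant on $K$, the same holds up to the power of $\log\log N$. We also show that no nonzero $\psi\in L^1$ gives a Hölder stable functional at any bounded, strictly absorbing medium, whatever finite smoothness is imposed on the perturbation. Consequently, for any priors and any nonzero $\psi\in L^2(K)$, the Bernstein-von Mises theorem holds at most on a meagre set of media.

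2020 *Mathematics Subject Classification.* 35R30, 62G05, 62C20.

## 1. Introduction

This paper asks how accurately an average of a scattering medium can be estimated when the medium is not known to lie in a finite-dimensional space. Let $n=2$ or $3$, let $B_r$ be the ball of radius $r$ about the origin of $\mathbb R^n$, and put $B=B_1$. Denote by $\mathcal Q$ the set of $q\in L^\infty(\mathbb R^n)$ supported in $\bar B$ with $\operatorname{Im}q\ge0$. For a fixed $k>0$, the total field $u_q(x,d)=e^{ikx\cdot d}+u_q^{\rm sca}(x,d)$ solves

$$\Delta u+k^2(1+q)u=0 \tag{1.1}$$

in $\mathbb R^n$, where the scattered field is outgoing:

$$u_q^{\rm sca}(x,d)=\frac{e^{ik|x|}}{|x|^{(n-1)/2}}\big(u_q^\infty(\hat x,d)+O(|x|^{-1})\big),\qquad \hat x=x/|x|.$$

The data are noisy values of the far-field pattern $u_q^\infty$. The target is $\langle q,\psi\rangle=\int q\psi\,dx$, for instance the total contrast or a Fourier coefficient.

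Furuya and Wang [FW], following Bohr [Boh22], proved a Bernstein-von Mises (BvM) theorem for media that are constant on the cells of a known partition. In that model the cell values are estimated at the rate $N^{-1/2}$, and credible sets are asymptotically valid confidence sets. For general smooth media, stability estimates [HH01] and posterior contraction rates [FKW24] are logarithmic, and logarithms are unavoidable [Man01, Isa10, FKW24]. For near-field data and real potentials in $\mathbb R^3$, the optimal exponent in Sobolev norms of nonnegative order was found in [WL26].

These lower bounds do not settle the question for smooth functionals, because they use rapidly oscillating perturbations, which such functionals hardly see. Indeed, in the Born approximation many functionals can be estimated at the rate $N^{-1/2}$. Semiparametric BvM theorems also hold in several nonlinear inverse problems [Nic20, MNP21]. In the Darcy problem they can fail, but the known minimax rates remain polynomial [NP21, LCH26].

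On the deterministic side, Liimatainen, Salo and Trad [LST26] studied low Fourier modes of a potential, given the Dirichlet-to-Neumann map in dimension $n\ge3$. They proved sub-Hölder stability when the difference of the potentials is periodic and analytic, and Hölder stability when its Fourier coefficients decay like $e^{-c|\xi|^{n/2}}$. They connect the recovery of low frequencies with the existence of stable functionals, discussed in [AV05]. For conductivities without smoothness bounds, averages are known to be unstable [AC08].

We show that, at a fixed frequency and finite smoothness, the Born approximation gives the wrong answer. Around a homogeneous medium, all nonzero smooth linear functionals have the same minimax rate, $(\log\log N/\log N)^{2s+2}$. Around an arbitrary bounded and strictly absorbing medium, no nonzero linear functional is Hölder stable. It follows that no choice of priors extends the theorem of [FW] to a Sobolev ball, even for a single functional.

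The cause is double scattering. An oscillation of frequency $L$ and amplitude $L^{-s}$ acts on slowly varying waves like a smooth potential of size $L^{-2s-2}$. This effective potential is familiar from homogenization, see [DVW14]. We cancel it with a correction that makes the first $L$ partial waves *exactly* unaffected. The sum is exponentially hard to detect, while the correction changes the functional. The matching upper bound uses complex geometrical optics solutions [SU87]. As in [Nov11, LST26], we work with the supremum of the low Fourier modes. The sharp exponent comes from an elliptic estimate of the remainder at high frequencies, iterated over finitely many scales.

Two questions are left open. For a general piecewise constant background, our bounds differ by a power of $\log\log N$. For an arbitrary absorbing background, we exclude all polynomial rates but do not prove a logarithmic lower bound.

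Section 2 describes the model and states the theorems. Section 3 derives the statistical results from the analytic ones. Section 4 collects the analytic tools, and Section 5 proves the analytic theorems. Appendix A contains a lemma needed when $n=2$.

## 2. Statistical framework and main results

Let $\mathcal X=\mathbb S^{n-1}\times\mathbb S^{n-1}$ carry the uniform probability measure, and write $G_q=u_q^\infty$. We observe $Z_N=\{(Y_i,X_i)\}_{i=1}^N$, where

$$Y_i=G_q(X_i)+\varepsilon_i. \tag{2.1}$$

The $X_i$ are uniform on $\mathcal X$, the $\varepsilon_i$ are standard Gaussian in $\mathbb C=\mathbb R^2$, and all are independent. The law of $Z_N$ is $P_q^N$, with expectation $E_q^N$.

Fix $s\ge0$, $R>0$ and a closed ball $K\subset\bar B$. Fix also a background $q_*\in\mathcal Q$ that is of class $H^s$ in a neighbourhood of $K$. The parameter space is

$$\Theta=\{q\in\mathcal Q:\ \operatorname{supp}(q-q_*)\subset K,\ \ \|q-q_*\|_{L^\infty}+\|q-q_*\|_{H^s(\mathbb R^n)}\le R\}. \tag{2.2}$$

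Some results use one of the following conditions.

**(C)** $q_*$ is constant on $K$.

**(H)** $q_*$ is constant on $B$.

The usual Sobolev ball corresponds to $q_*=0$ and $K=\bar B$, and satisfies (H). A piecewise constant medium as in [FW], with $K$ inside one cell, satisfies (C).

We write $\hat f(\xi)=\int fe^{-ix\cdot\xi}dx$, $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and

$$\Lambda(t)=\frac{\log t}{\log\log t}.$$

Unless stated otherwise, constants may depend on $n$, $k$, the data in (2.2), and the weight $\psi$ or index $\gamma$ under consideration. The first three theorems are deterministic.

**Theorem 2.1.** *There are $C,c,\delta_0>0$ with the following property. If $q_1,q_2\in\Theta$, $0<\delta\le\delta_0$ and $\|G_{q_1}-G_{q_2}\|_{L^2(\mathcal X)}\le\delta$, then, with $\Lambda=\Lambda(1/\delta)$,*

$$\sup_{|\xi|\le c\Lambda}|\hat q_1(\xi)-\hat q_2(\xi)|\le C\Lambda^{-2s-2},\qquad \|q_1-q_2\|_{H^{-\gamma}}\le C\Lambda^{-s-\min(\gamma,s+2)}\quad(\gamma\ge0).$$

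**Theorem 2.2.** *Assume* (C)*, and let $\psi$ be continuous and not identically zero on $K$. For every large integer $L$ there is $q_L\in\Theta$, real on $K$ if $q_*$ is, such that*

$$|\langle q_L-q_*,\psi\rangle|\ge cL^{-2s-2},\qquad \|G_{q_L}-G_{q_*}\|_{L^\infty(\mathcal X)}\le C2^{-L}.$$

*Under* (H)*, the last bound improves to $Ce^{-cL\log L}$. Moreover, for each $0\le\gamma<s+2$ we have $\|q_L-q_*\|_{H^{-\gamma}}\ge cL^{-s-\gamma}$ for large $L$.*

**Theorem 2.3.** *Let $q_0\in\mathcal Q$, and suppose that $\operatorname{Im}q_0$ has a positive lower bound on an open ball $\mathcal O\subset B$. Let $0\ne\psi\in L^1(\mathcal O)$ and $m,p\in\mathbb N$. Then there are complex-valued $h_j\in C_c^\infty(\mathcal O)$ with $q_0+h_j\in\mathcal Q$ and $\|h_j\|_{C^m}\to0$ such that*

$$\langle h_j,\psi\rangle\ne0,\qquad \|G_{q_0+h_j}-G_{q_0}\|_{L^\infty(\mathcal X)}\le|\langle h_j,\psi\rangle|^p.$$

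Our main statistical result concerns the minimax risk

$$\mathfrak R_N(\psi)=\inf_{T_N}\sup_{q\in\Theta}E_q^N|T_N-\langle q,\psi\rangle|,$$

where the infimum is over all estimators based on $Z_N$.

**Theorem 2.4.** *Let $\psi\in H^{s+2}(\mathbb R^n)$ be not identically zero on $K$. Under* (H)*, as $N\to\infty$,*

$$\mathfrak R_N(\psi)\asymp\Big(\frac{\log\log N}{\log N}\Big)^{2s+2},$$

*and for each $\gamma\ge0$ the minimax risk for $q$ in $H^{-\gamma}$ is of exact order $\Lambda(N)^{-s-\min(\gamma,s+2)}$. Under* (C)*, for large $N$,*

$$c(\log N)^{-2s-2}\le\mathfrak R_N(\psi)\le C\Lambda(N)^{-2s-2}.$$

*The upper bounds are attained by posterior means for suitable priors.*

Given a prior $\Pi_N$ on $\Theta$, the posterior is

$$d\Pi_N(q|Z_N)\propto e^{\ell_N(q)}d\Pi_N(q),\qquad \ell_N(q)=-\frac12\sum_{i=1}^N|Y_i-G_q(X_i)|^2.$$

We say that *the BvM theorem for $\psi$ holds at $q_0$* if there are centrings $\Psi_N$ with two properties under $P_{q_0}^N$. First, $\sqrt N(\Psi_N-\langle q_0,\psi\rangle)$ is bounded in probability. Second, the posterior law of $\sqrt N(\langle q,\psi\rangle-\Psi_N)$ converges weakly, in probability, to a Gaussian law. We give $\Theta$ the $H^s$ distance, for which it is complete.

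**Theorem 2.5.** *Let $0\ne\psi\in L^2(K)$. For any estimators $T_N$, the set of $q\in\Theta$ such that*

$$P_q^N\big(|T_N-\langle q,\psi\rangle|\le N^{-\alpha}\big)\to1\quad\text{for some }\alpha>0$$

*is meagre. In particular, for any priors $\Pi_N$, the BvM theorem for $\psi$ fails outside a meagre subset of $\Theta$.*

Theorem 2.5 needs neither (C) nor (H).

## 3. Consequences of Theorems 2.1–2.3

We take the deterministic theorems for granted until Section 5, and begin with posterior contraction.

**Proposition 3.1.** *Let $0<\alpha\le1/8$ and $\gamma\ge0$. There is $C$ such that, for all large $N$, all priors $\Pi_N$ on $\Theta$ and all $q_0\in\Theta$ satisfying*

$$\Pi_N\big(\|q-q_0\|_{H^{-1}}\le N^{-\alpha}\big)\ge e^{-N^{3/4}}, \tag{3.1}$$

*we have*

$$E_{q_0}^N\,\Pi_N\big(\|q-q_0\|_{H^{-\gamma}}>C\Lambda(N)^{-s-\min(\gamma,s+2)}\,\big|\,Z_N\big)\le CN^{-1/4}.$$

*Proof.* Put $\Delta_q=G_q-G_{q_0}$. Then

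$$\ell_N(q)-\ell_N(q_0)+\frac N2\|\Delta_q\|_{L^2}^2=\sum_i\operatorname{Re}\big(\bar\varepsilon_i\Delta_q(X_i)\big)-\frac12\sum_i\big(|\Delta_q(X_i)|^2-\|\Delta_q\|_{L^2}^2\big).$$

Since $\dim\mathcal X\le4$, the space $H^3(\mathcal X)$ is an algebra and point masses are bounded in $H^{-3}(\mathcal X)$. By Lemma 4.1, $\Delta_q$ and $|\Delta_q|^2$ are bounded in $H^3$. Uniformly in $q$, the modulus of the right side is therefore at most

$$C\Big\|\sum_i\bar\varepsilon_i\delta_{X_i}\Big\|_{H^{-3}}+C\Big\|\sum_i(\delta_{X_i}-E\delta_{X_i})\Big\|_{H^{-3}}.$$

These are sums of independent centred vectors in a Hilbert space, so the expectation is $O(\sqrt N)$. Hence the bound is at most $N^{3/4}$ outside an event of probability $CN^{-1/4}$.

Lemma 4.1 also gives $\|\Delta_q\|_{L^2}\le C\|q-q_0\|_{H^{-1}}$. Outside the exceptional event, Bayes' formula and (3.1) yield

$$\Pi_N(\|\Delta_q\|_{L^2}>MN^{-\alpha}\,|\,Z_N)\le\exp\big(3N^{3/4}+(C-M^2/2)N^{1-2\alpha}\big)\le e^{-N^{3/4}}$$

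for a large fixed $M$. Apply Theorem 2.1 with $\delta=MN^{-\alpha}$. □

*Proof of Theorem 2.4.* Divide $B$ by a cubic grid of side $cN^{-1/8}$. The cells are convex, so by the Poincaré inequality, replacing $q\in\Theta$ by its cell averages changes it by $O(cN^{-1/8})$ in $H^{-1}$. Rounding these averages shows that $\Theta$ contains an $N^{-1/8}$-net in $H^{-1}$ with at most $\exp(CN^{3/8}\log N)$ points. The uniform prior on this net satisfies (3.1), with $\alpha=1/8$, for every $q_0\in\Theta$. Since $\Theta$ is bounded, Proposition 3.1 gives all the upper bounds for the posterior mean.

For the lower bounds, note that $\psi$ is continuous and

$$\operatorname{KL}(P_q^N,P_{q'}^N)=\frac N2\|G_q-G_{q'}\|_{L^2(\mathcal X)}^2. \tag{3.2}$$

In Theorem 2.2 take $L=\lceil C'\log N\rceil$ under (C) and $L=\lceil C'\Lambda(N)\rceil$ under (H). For large $C'$ the far fields differ by at most $1/N$, so $\|P_{q_L}^N-P_{q_*}^N\|_{\rm TV}\to0$. At one of these two media, any estimator therefore errs by at least half the distance between the two targets, with probability at least $1/2-o(1)$. This proves the bounds for $\psi$ and for $\gamma<s+2$. For $\gamma\ge s+2$, test against a fixed smooth $\psi$. □

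*Proof of Theorem 2.5.* The set in question is contained in the union of the sets

$$A_p=\{q\in\Theta:\ P_q^N(|T_N-\langle q,\psi\rangle|\le N^{-1/p})\ge3/4\ \text{ for all }N\ge p\},\qquad p\in\mathbb N.$$

Each $A_p$ is closed, because $\langle q,\psi\rangle$ is continuous in $q$ and $P_q^N$ is continuous in total variation.

Suppose that $A_p$ has an interior point $q$. Choose an open ball $\mathcal O\Subset\operatorname{int}K$ on which $\psi\not\equiv0$. Choose $0\le\varphi\in C_c^\infty(\operatorname{int}K)$, positive on $\bar{\mathcal O}$, with $\|\varphi\|_{L^\infty}+\|\varphi\|_{H^s}<R$. For small $t>0$, the medium

$$q_0=(1-t)q+t(q_*+i\varphi)$$

is interior to $A_p$, satisfies the norm bound in (2.2) strictly, and is strictly absorbing on $\mathcal O$.

Take $h_j$ from Theorem 2.3 with $m\ge s$. Then $q_0+h_j\in A_p$ for large $j$. Put $a_j=|\langle h_j,\psi\rangle|$, so that $a_j\to0$, and let $N_j=\lceil(3/a_j)^p\rceil$. For $N=N_j$, the events in the definition of $A_p$ at $q_0$ and at $q_0+h_j$ are disjoint. The two laws are thus at total variation distance at least $1/2$. But by (3.2) their divergence is at most $N_ja_j^{2p}\to0$. This contradiction shows that $A_p$ is nowhere dense.

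Finally, let $T_N$ be the coordinatewise posterior median of $\langle q,\psi\rangle$. Wherever the BvM theorem holds, its error is $O_P(N^{-1/2})$. □

**Remark 3.2.** Theorems 2.2 and 2.3 control the far fields uniformly on $\mathcal X$. The lower bounds therefore hold for every design distribution, and for both observation schemes of [FW]. In particular, a perturbation of arbitrarily small fixed $H^s$ size can move a cell average by $c(\log N)^{-2s-2}$ while asymptotically leaving the law of the data unchanged. Along such perturbations, the credible sets of [FW] cover the true cell averages with probability tending to zero.

**Remark 3.3.** Piecewise constant priors remain optimal if the partition is refined. Consider all measurable media whose values on $B$ lie in a fixed nondegenerate rectangle of the upper half-plane. This class lies between two sets (2.2) that satisfy (H) with $s=0$ and $K=\bar B$. Its minimax rate for $\psi\in H^2$, $\psi|_B\not\equiv0$, is therefore $(\log\log N/\log N)^2$. Independent uniform cell values on the grid used above satisfy (3.1), so their posterior mean attains this rate.

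**Remark 3.4.** The derivative of $G$ at $0$ sends $h$ to a constant multiple of $\hat h(k(\hat x-d))$. The functions

$$\psi(x)=\int_{\mathcal X}g(\hat x,d)e^{ik(d-\hat x)\cdot x},\qquad g\in L^2(\mathcal X),$$

thus have a finite information bound at $0$. In the linearized model, a multiple of $N^{-1}\sum g(X_i)Y_i$ estimates $\langle q,\psi\rangle$ at the rate $N^{-1/2}$. Theorem 2.4 nevertheless applies to every nonzero $\psi$ of this form, however small $R$ is. The obstruction is therefore different from the vanishing information in [NP21]. It resembles the unattainable information bounds of [RB90].

## 4. Analytic tools for the scattering problem

**4.1. The forward map.** Let $\Phi$ denote the outgoing fundamental solution of $-\Delta-k^2$, and also convolution with it. Put $\mathcal K_qu=k^2\Phi(qu)$. Recall from [CK19, Chapter 8] that $I-\mathcal K_q$ is invertible on $L^2(B)$ for $q\in\mathcal Q$, and that

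$$u_q(\cdot,d)=(I-\mathcal K_q)^{-1}e^{ikx\cdot d},\qquad G_q(\hat x,d)=C_n\int e^{-ik\hat x\cdot y}q(y)u_q(y,d)\,dy, \tag{4.1}$$

where $C_n\neq0$ depends only on $n$ and $k$. The next lemma is standard.

**Lemma 4.1.** *On $L^\infty$-bounded subsets of $\mathcal Q$, the operators $(I-\mathcal K_q)^{-1}$ are uniformly bounded, the total fields are bounded in $C^1(\bar B_2)$, and $G_q$ is bounded in $H^3(\mathcal X)$. Moreover,*

$$G_{q_1}(\hat x,d)-G_{q_2}(\hat x,d)=C_n\int(q_1-q_2)\,u_{q_1}(y,d)\,u_{q_2}(y,-\hat x)\,dy. \tag{4.2}$$

*In particular, $\|G_{q_1}-G_{q_2}\|_{L^\infty}\le C\|q_1-q_2\|_{H^{-1}}$ on such sets.*

*Proof.* If the first claim failed, there would be $q_j\to q\in\mathcal Q$ weak-$*$ and unit vectors $u_j$ with $u_j-\mathcal K_{q_j}u_j\to0$. Since $\Phi$ is compact, a subsequence of $u_j$ would converge strongly to a nonzero solution of $u=\mathcal K_qu$. This is impossible. The other bounds follow from (4.1), because $\Phi$ maps $L^2(B)$ to $L^\infty$ and $L^\infty(B)$ to $C^1$.

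If $v_j=u_j-\mathcal K_{q_j}u_j$, the symmetry of $\Phi$ gives

$$\langle q_1u_1,v_2\rangle-\langle q_2u_2,v_1\rangle=\langle q_1-q_2,u_1u_2\rangle.$$

Take plane waves for $v_1$ and $v_2$. The case $q_1=q_2$ gives $G_q(\hat x,d)=G_q(-d,-\hat x)$, and the general case then gives (4.2). □

We shall use separation of variables several times. Let $H_l$ be a homogeneous harmonic polynomial of degree $l$, and put $\nu_l=l+n/2-1$. Let $b\in\mathbb C$ and let $Q$ be continuous. Then $H_l(y)F_l(|y|^2)$ solves $\Delta u=4(b+Q(|y|^2))u$ if

$$tF_l''+(\nu_l+1)F_l'=(b+Q)F_l,\qquad F_l(0)=1. \tag{4.3}$$

The second solution of this ordinary differential equation is unbounded at $0$. Hence the spherical harmonic component of degree $l$ of any solution in a ball about the origin has this form. For $Q=0$ we write

$$F_l^b(t)=\sum_{j\ge0}\frac{(bt)^j}{j!\,(\nu_l+1)\cdots(\nu_l+j)}.$$

As $l\to\infty$, $F_l^b\to1$ uniformly on $[0,4]$. So the $L^2$ norms of $H_lF_l^b$ and $H_l$ are comparable, uniformly in $l$, on $B$ and on $B_2$. If $\Delta v=4bv$ in $B_2$ and $v_{>L}$ is the sum of its components of degree greater than $L$, it follows that

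$$\|v_{>L}\|_{L^2(B)}\le C_b2^{-L}\|v\|_{L^2(B_2)}. \tag{4.4}$$

For $q_1,q_2\in\Theta$, define the near-field distance

$$\mathfrak d=\sup\Big|\int(q_1-q_2)u_1u_2\,dx\Big|,$$

where $u_j$ ranges over the solutions of (1.1) in $B_2$ with $q=q_j$ and $\|u_j\|_{L^2(B_2)}\le1$.

**Lemma 4.2.** *If $\|G_{q_1}-G_{q_2}\|_{L^2}\le\delta$ and $\delta>0$ is small, then $\mathfrak d\le Ce^{-c\Lambda(1/\delta)}$.*

*Proof.* For $u_j$ as above, $v=u_j-\mathcal K_{q_j}u_j$ solves $(\Delta+k^2)v=0$ and is bounded in $L^2(B_2)$. The Funk-Hecke formula reads

$$\int_{\mathbb S^{n-1}}e^{ikx\cdot d}H_l(d)\,dS(d)=\frac{2\pi^{n/2}(ik/2)^l}{\Gamma(l+n/2)}H_l(x)F_l^{-k^2/4}(|x|^2).$$

Thus $v-v_{>L}$ is a superposition of plane waves whose density $g_j$ has $L^2$ norm at most $(CL)^L$. By (4.4) and Lemma 4.1, $u_j$ is within $C2^{-L}$ of $\int g_j(d)u_{q_j}(\cdot,d)\,dS(d)$ in $L^2(B)$. Now (4.2) gives

$$\mathfrak d\le C(CL)^{2L}\delta+C2^{-L}.$$

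Choose $L=\lfloor\Lambda(1/\delta)/8\rfloor$, for which $(CL)^{2L}\le\delta^{-1/2}$. □

**4.2. Complex geometrical optics solutions.** Let $\mathcal A$ be the Wiener algebra, with norm $\|f\|_{\mathcal A}=(2\pi)^{-n}\|\hat f\|_{L^1}\ge\|f\|_{L^\infty}$. Let $P_{>\mu}$ be the Fourier projection onto $|\xi|>\mu$. Splitting $g$ at frequency $\mu$ gives

$$\|P_{>2\mu}(fg)\|_{L^2}\le\|f\|_{L^\infty}\|P_{>\mu}g\|_{L^2}+\|P_{>\mu}f\|_{L^2}\|g\|_{\mathcal A}. \tag{4.5}$$

Fix an open set $\Omega$, with $K\subset\Omega\subset B_2$, on which $q_*$ is of class $H^s$. Put $\kappa=1/4$ if $n=3$ and $\kappa=19/20$ if $n=2$.

**Lemma 4.3.** *There is $\tau_0\ge1$ such that, for $q\in\Theta$ and $\zeta\in\mathbb C^n$ with $\zeta\cdot\zeta=0$ and $|\zeta|=\tau\ge\tau_0$, equation* (1.1) *has a solution $e^{i\zeta\cdot x}f$ in $B_2$ with*

$$\|f-1\|_{\mathcal A}\le C\tau^{-\kappa}.$$

*For each $\chi\in C_c^\infty(\Omega)$ there are $A$ and $C$, independent of $q$ and $\zeta$, such that*

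$$\|P_{>\mu}(\chi f)\|_{L^2}\le C\mu^{-s-2}\qquad\text{for }\mu\ge A\tau. \tag{4.6}$$

*Proof.* Put $V=k^2(1+q)1_{B_2}$ and $p_\zeta(\eta)=|\eta|^2+2\zeta\cdot\eta$. This symbol vanishes simply on a compact manifold of codimension two. For $p=n/(2-\kappa)\in(n/2,2)$, scaling therefore gives $\|1/p_\zeta\|_{L^p}=C\tau^{-\kappa}$. By the Hölder and Hausdorff-Young inequalities, the operator

$$f\mapsto\mathcal F^{-1}\big(\widehat{Vf}/p_\zeta\big)$$

has norm at most $C\tau^{-\kappa}$ from $L^\infty$ to $\mathcal A$. Its Neumann series, applied to $1$, gives $f$ with $(\Delta+2i\zeta\cdot\nabla)f=-Vf$ and the first bound.

Consider (4.6), for all $\chi$, with an exponent $\sigma$ in place of $s+2$. It holds for $\sigma=0$. Assume it for some $\sigma$, and let $g=\tilde\chi f$, where $\tilde\chi\in C_c^\infty(\Omega)$ equals $1$ near $\operatorname{supp}\chi$. Then

$$(\Delta+2i\zeta\cdot\nabla)(\chi f)=-\chi Vg+2\operatorname{div}(g\nabla\chi)-g\Delta\chi+2ig\,\zeta\cdot\nabla\chi.$$

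The functions $\chi V$ are bounded in $H^s\cap L^\infty$, and $|p_\zeta(\eta)|\ge|\eta|^2/2$ for $|\eta|\ge4\tau$. After increasing $A$, (4.5) gives

$$\|P_{>\mu}(\chi f)\|_{L^2}\le C\mu^{-2}(\mu^{-\sigma}+\mu^{-s})+C\mu^{-1-\sigma}.$$

So $\sigma$ improves to $\min(\sigma+1,s+2)$. Finitely many steps prove (4.6). □

**4.3. Radial media that are invisible to the first partial waves.** With $F_l$ as in (4.3), put

$$W_l(Q)=\int_0^1QF_lF_l^b\,t^{\nu_l}dt.$$

The next lemma is the core of the lower bound. Its ansatz is modelled on the Miura substitution $Q=g'+g^2/t$. The difficulty is that the equations $W_l=0$, $l\le L$, form an exponentially ill-conditioned moment problem. We solve them in norms for which all constants are independent of $L$.

**Lemma 4.4.** *For each integer $m\ge1$ there is $\beta_0>0$ with the following property. Let the integer $L\ge2$, $\eta>0$, $b\in\mathbb C$ and $\omega\in C[0,1]$ satisfy*

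$$\beta:=|b|+L\eta+\|\omega-1\|_\infty\le\beta_0.$$

*Then there are a real $g\in C_c^\infty(1/4,3/4)$ and a polynomial $f$ divisible by $(1-t)^m$, real if $b$ is real, such that $Q=g'+f$ satisfies*

$$W_0(Q)=\dots=W_L(Q)=0,\qquad\Big|\int_0^1Q\,\omega\,t^{n/2-1}dt\Big|\ge c\eta^2.$$

*Moreover, on $[0,1]$ and for all $i\ge0$,*

$$\|g^{(i)}\|_\infty\le C_i\eta L^i,\quad\|g'\|_{L^2}\ge c\eta L,\quad\|f^{(i)}\|_\infty\le C_i\eta^2L^{2i+3/2},\quad\int_0^1|f|^2t^{n/2-1}dt\le C\eta^4. \tag{4.7}$$

*The constants depend only on $n$, $m$ and $i$.*

*Proof. Step 1: norms.* Let $\mathcal P_L$ be the polynomials of degree at most $L$, and put

$$\|f\|_\pm^2=\int_0^1|f|^2(1-t)^{\pm m}t^{n/2-1}dt.$$

For $a=(a_l)_{l=0}^L\in\mathbb C^{L+1}$, define

$$|a|_*=\sup\Big|\sum a_lp_l\Big|,\qquad|a|_\circ=\sup\Big\|\sum a_lp_lt^l\Big\|_+,$$

where both suprema are over $\|\sum p_lt^l\|_+\le1$. We multiply vectors componentwise. Then

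$$|1|_\circ=1,\qquad|aa'|_\circ\le|a|_\circ|a'|_\circ,\qquad|aa'|_*\le|a|_\circ|a'|_*,\qquad|a_0|\le C|a|_*.$$

Write $t^\nu=(t^{\nu_l})_{l=0}^L$. For $0<\theta\le1$, a change of variables gives $\|P(\theta\,\cdot)\|_+\le\theta^{-n/4}\|P\|_+$. Hence

$$|\theta^\nu|_\circ\le\theta^{n/4-1}. \tag{4.8}$$

Let $\mathcal Mf=\int_0^1f\,t^\nu dt$. By Cauchy-Schwarz, $|\mathcal Mf|_*\le\|f\|_-$, with equality on $\mathcal V_L=(1-t)^m\mathcal P_L$. So $\mathcal M$ is an isometric isomorphism from $\mathcal V_L$ onto $(\mathbb C^{L+1},|\cdot|_*)$. Its inverse $\mathcal M^{-1}$ takes real vectors to real polynomials. For a vector-valued $H\in C^1[0,1]$, writing $H(t)=H(0)+\int_0^tH'$ gives

$$\Big|\int_0^1fH\,t^\nu dt-H(0)\mathcal Mf\Big|_*\le\|f\|_-\int_0^1|H'|_\circ\,dt. \tag{4.9}$$

*Step 2: the oscillating part.* Fix a real nonzero $\varphi\in C_c^\infty(0,1)$. Let $J=4L+8$ and

$$g(t)=\eta\sum_{j=0}^{J-1}\alpha_j\,\varphi\big(2J(t-1/4)-j\big),\qquad\alpha\in[-1,1]^J.$$

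Impose the conditions

$$\int_0^1g'(F_l^b)^2t^{\nu_l}dt=0\quad(0\le l\le L),\qquad\int_0^1g'\omega\,t^{n/2-1}dt=0. \tag{4.10}$$

These are at most $J/2$ real homogeneous linear equations. At a vertex of the resulting polytope, at least $J/2$ of the $\alpha_j$ equal $\pm1$. Choose such a vertex. Then the bounds on $g$ in (4.7) hold, and

$$\int_0^1g^2dt\ge c\eta^2,\qquad\|g^2/t\|_-\le C'\eta^2.$$

Now let $f$ be any element of the ball

$$\mathcal B=\{f\in\mathcal V_L:\|f\|_-\le(C'+1)\eta^2\}.$$

The orthonormal polynomial of degree $j$ for the weight $t^{1/2}$ on $(0,1)$ is bounded by $C(j+1)$, see [Sze75, (4.3.3), (7.32.2)]. Since $t^{1/2}\le t^{n/2-1}$, it follows that $\|f\|_\infty\le CL^{3/2}\eta^2$. Markov's inequality then gives the remaining bounds in (4.7). In particular, $Q=g'+f$ satisfies $\|Q\|_\infty\le C\beta$. Using the uniform bound on $(0,L^{-3})$ and Cauchy-Schwarz on $(L^{-3},1)$, we also get

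$$\int_0^1|f|\,t^{n/4-1}dt\le C\eta^2\sqrt{\log L}\le C\beta\eta. \tag{4.11}$$

*Step 3: the solutions.* Regard $F=(F_l)$ and $F^b=(F_l^b)$ as vectors. Equation (4.3) says that

$$F'(t)=\int_0^1\theta^\nu\,\big((b+Q)F\big)(\theta t)\,d\theta.$$

By (4.8), if $\beta_0$ is small, then on $[0,1]$

$$|F|_\circ,\ |F^b|_\circ\le2,\qquad|F'|_\circ,\ |(F^b)'|_\circ\le C\beta. \tag{4.12}$$

The difference $E=F-F^b$ satisfies $(tE'+\nu E)'=bE+QF$ and $E(0)=0$. Integrating, we obtain

$$(t^\nu E)'=t^{\nu-1}(gF+D),\qquad D(t)=\int_0^t(bE+fF-gF')\,d\tau. \tag{4.13}$$

Put $I=\int_0^1|D'|_\circ t^{n/4-1}dt$. By (4.13),

$$E(t)=\int_0^1\theta^{\nu-1}(gF+D)(\theta t)\,d\theta.$$

Here $g(\theta t)=0$ for $\theta<1/4$, and $\int_\tau^1\theta^{n/4-2}d\theta\le C\tau^{n/4-1}$. So (4.8) gives $\sup|E|_\circ\le C(\eta+I)$. On the other hand, (4.11) and (4.12) give $I\le C\beta\sup|E|_\circ+C\beta\eta$. For small $\beta_0$ we conclude that

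$$\int_0^1|D'|_\circ\,dt\le I\le C\beta\eta. \tag{4.14}$$

Next, (4.13) and Fubini's theorem give

$$t^\nu E(t)=\int_0^t\frac g\tau F\,\tau^\nu d\tau+\int_0^tD'(\tau)\,\mathcal M(e_{\tau,t})\,d\tau,\qquad e_{\tau,t}(\sigma)=\sigma^{-1}1_{[\tau,t]}(\sigma).$$

For $t\le3/4$ we have $\|e_{\tau,t}\|_-\le C\tau^{n/4-1}$. Therefore (4.9) and (4.14) imply

$$|t^\nu E(t)|_*\le C\eta\qquad(t\le3/4). \tag{4.15}$$

*Step 4: the moment equations.* By (4.10), the vector $W=(W_l(Q))_{l=0}^L$ equals

$$W=\int_0^1g'F^b\,t^\nu E\,dt+\int_0^1fFF^b\,t^\nu dt.$$

Integrate the first term by parts and use (4.13):

$$W=\int_0^1\Big(f-\frac{g^2}t\Big)FF^b\,t^\nu dt-\int_0^1\frac gt\,DF^b\,t^\nu dt-\int_0^1g\,(F^b)'\,t^\nu E\,dt.$$

To the first integral apply (4.9) with $H=FF^b$. To the second apply (4.9) with $H=DF^b$, using $D(0)=0$ and (4.14). To the third apply (4.12) and (4.15). The result is

$$\big|W(g'+f)-\mathcal M(f-g^2/t)\big|_*\le C\beta\eta^2\qquad(f\in\mathcal B). \tag{4.16}$$

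If $C\beta_0\le1$, the continuous map $f\mapsto f-\mathcal M^{-1}W(g'+f)$ therefore sends $\mathcal B$ into itself. It preserves real polynomials when $b$ is real. Brouwer's theorem gives $f\in\mathcal B$, real in that case, with $W(g'+f)=0$.

Finally, (4.10) and the component $l=0$ of (4.16) give

$$\int_0^1Q\omega\,t^{n/2-1}dt=\int_0^1f\,t^{n/2-1}dt+O(\beta\eta^2)=\int_0^1g^2t^{n/2-2}dt+O(\beta\eta^2).$$

The last integral is at least $c\eta^2$. Decreasing $\beta_0$ once more finishes the proof. □

## 5. Proofs of Theorems 2.1–2.3

*Proof of Theorem 2.1.* Put $w=q_1-q_2$ and $a(\lambda)=\sup_{|\xi|\le\lambda}|\hat w(\xi)|$. Fix $\chi\in C_c^\infty(\Omega)$ equal to $1$ on $K$.

*Step 1: one Fourier mode.* Let $\tau\ge\tau_0$. Suppose that $|\xi|\le\sqrt2\tau$ if $n=3$, and that $|\xi|=\sqrt2\tau$ if $n=2$. Then there are $\zeta_1,\zeta_2$ with $\zeta_j\cdot\zeta_j=0$, $|\zeta_j|=\tau$ and $\zeta_1+\zeta_2=-\xi$, namely

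$$\zeta_{1,2}=-\frac\xi2\pm\Big(\sqrt{\tau^2/2-|\xi|^2/4}\;e_1+\frac{i\tau}{\sqrt2}e_2\Big).$$

Here $e_1,e_2$ are orthonormal and perpendicular to $\xi$, and the term with $e_1$ is absent when $n=2$.

Take $u_j=e^{i\zeta_j\cdot x}f_j$ from Lemma 4.3, and put $r=\chi^2(f_1f_2-1)$. Then $\|r\|_{\mathcal A}\le C\tau^{-\kappa}$. By (4.5) and (4.6), there is $A\ge4$ such that $\|P_{>\mu/2}r\|_{L^2}\le C\mu^{-s-2}$ for $\mu\ge A\tau$. We have

$$\hat w(\xi)=\int wu_1u_2\,dx-(2\pi)^{-n}\int\hat w(\eta)\,\hat r(\xi-\eta)\,d\eta.$$

Split the last integral at $|\eta|=\mu$. In the outer region $|\xi-\eta|>\mu/2$, and we use Cauchy-Schwarz with $\|P_{>\mu}w\|_{L^2}\le C\mu^{-s}$. This gives

$$|\hat w(\xi)|\le C\big(e^{4\tau}\mathfrak d+\tau^{-\kappa}a(\mu)+\mu^{-2s-2}\big)\qquad(\mu\ge A\tau). \tag{5.1}$$

*Step 2: a recursion.* We claim that for all large $\lambda$,

$$a(\lambda)\le C\mathcal E,\qquad\mathcal E:=e^{4\lambda}\mathfrak d+\lambda^{-\kappa}a(A\lambda)+\lambda^{-2s-2}. \tag{5.2}$$

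For $n=3$, take $\tau=\lambda$ and $\mu=A\lambda$ in (5.1).

For $n=2$ we must take $\tau=|\xi|/\sqrt2$. Choose $\mu=\lambda$ if $A\tau\le\lambda$, and $\mu=A\lambda$ otherwise. We obtain

$$|\hat w(\xi)|\le C_1\langle\xi\rangle^{-\kappa}a(\lambda)+C\mathcal E\qquad(|\xi|\le\lambda), \tag{5.3}$$

where the range $|\xi|<\sqrt2\tau_0$ is covered by enlarging $C_1$. Fix $\lambda_1$ with $C_1\langle\lambda_1\rangle^{-\kappa}\le1/2$.

For $|\xi|\le\lambda_1$, let $U$ be given by Lemma A.1 with $V_j=k^2(1+q_j)$ and a small $\epsilon$ to be fixed. Put $S=\chi(U-e^{-ix\cdot\xi})$. Then

$$|\langle w,U\rangle|\le C_\epsilon\mathfrak d,\qquad\|S\|_{H^{1/10}}\le\epsilon.$$

Since $H^t\cap L^\infty$ is an algebra for $t\ge0$, interior elliptic regularity bounds the solutions that form $U$ in $H^{s+2}_{\rm loc}(\Omega)$. Hence $\|S\|_{\mathcal A}\le C\|S\|_{H^{s+2}}\le C_\epsilon$.

Estimate $\langle w,S\rangle$ in Fourier variables, using (5.3) below frequency $\lambda$ and Cauchy-Schwarz above it. Because $\kappa+1/10>1$, we have $\int\langle\eta\rangle^{-\kappa}|\hat S|\,d\eta\le C_2\epsilon$ with an absolute constant $C_2$. Thus

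$$|\hat w(\xi)|\le|\langle w,U\rangle|+|\langle w,S\rangle|\le C_1C_2\epsilon\,a(\lambda)+C_\epsilon\mathcal E\qquad(|\xi|\le\lambda_1).$$

Take $\epsilon=1/(2C_1C_2)$. Together with (5.3), this gives $a(\lambda)\le a(\lambda)/2+C\mathcal E$, which proves (5.2).

*Step 3: iteration.* The function $a$ is bounded by $\|w\|_{L^1}\le C$. Applying (5.2) at $\lambda,A\lambda,A^2\lambda,\dots$, a total of $\lceil(2s+2)/\kappa\rceil$ times, yields

$$a(\lambda)\le C\big(e^{C\lambda}\mathfrak d+\lambda^{-2s-2}\big). \tag{5.4}$$

By Lemma 4.2, the choice $\lambda=c\Lambda$ with a small $c$ proves the first estimate.

For $0\le\gamma\le s+2$ and $|\xi|\le\lambda$, we have $\langle\xi\rangle^{-\gamma}\le C\lambda^{s+2-\gamma}\langle\xi\rangle^{-s-2}$. The function $\langle\xi\rangle^{-s-2}$ is square integrable, so

$$\|w\|_{H^{-\gamma}}\le C\lambda^{s+2-\gamma}a(\lambda)+C\lambda^{-s-\gamma}\le C\lambda^{-s-\gamma}.$$

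Larger $\gamma$ follow from $\gamma=s+2$. □

*Proof of Theorem 2.2.* Let $c_*$ be the value of $q_*$ on $K$, and choose $x_0\in\operatorname{int}K$ with $\psi(x_0)\ne0$. Write $x=x_0+\rho y$, and put $b=-k^2\rho^2(1+c_*)/4$. Let $\omega(t)$ be the mean of $\psi/\psi(x_0)$ over the sphere $|y|^2=t$.

Take $m=\lceil s\rceil+1$ in Lemma 4.4. Fix $\rho$ so small that $\{|y|\le2\}\subset K$ and $|b|+\|\omega-1\|_\infty\le\beta_0/2$. Apply the lemma with $\eta=\epsilon L^{-s-1}$, where $\epsilon\le\beta_0/2$, and set

$$h(x)=-\frac4{k^2\rho^2}\,Q(|y|^2)\,1_{|y|<1},\qquad q_L=q_*+h.$$

Write $h=h_1+h_2$ according to $Q=g'+f$. Since $f$ vanishes to order $m$ at $1$, (4.7) and interpolation give

$$\|h_1\|_{L^\infty}+\|h_1\|_{H^s}\le C\epsilon,\qquad\|h_2\|_{L^\infty}+\|h_2\|_{H^s}\le C\eta^2L^{2s+3/2}\le C\epsilon^2.$$

If $c_*$ is real, so is $h$. Otherwise $\operatorname{Im}c_*>0$. In both cases a small fixed $\epsilon$ ensures that $q_L\in\Theta$.

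In polar coordinates, Lemma 4.4 gives $|\langle h,\psi\rangle|\ge cL^{-2s-2}$. By (4.7), we also have

$$\|h_1\|_{H^{-\gamma}}\ge\frac{\|h_1\|_{L^2}^2}{\|h_1\|_{H^\gamma}}\ge cL^{-s-\gamma},\qquad\|h_2\|_{L^2}\le CL^{-2s-2}.$$

This proves the claim for $\gamma<s+2$.

It remains to compare the far fields. Let $u$ and $v$ solve (1.1) in $B_2$ for $q_L$ and $q_*$ respectively. In $|y|<1$, their components of degree $l$ are $H_lF_l$ and $\tilde H_lF_l^b$. By orthogonality,

$$\int_{|y|<1}Q(|y|^2)\,uv\,dy=\frac12\sum_lW_l(Q)\int_{\mathbb S^{n-1}}H_l\tilde H_l\,dS.$$

The terms with $l\le L$ vanish, so $v$ may be replaced by $v_{>L}$. Thus

$$\Big|\int huv\,dx\Big|\le C\|u\|_{L^2(B)}\|v_{>L}\|_{L^2(|y|<1)}. \tag{5.5}$$

Now (4.4) and (4.2) give the bound $C2^{-L}$.

Assume (H). A polynomial of degree at most $L$ has no components of degree greater than $L$ about $x_0$. By (5.5), it therefore suffices to approximate each total field $v$ of $q_*$ by such a polynomial, with error $Ce^{-cL\log L}$ in $L^2(B)$.

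Let $j=\lfloor L/3\rfloor$, and expand $v$ in spherical harmonics about the origin. The operator $(I-\mathcal K_{q_*})^{-1}$ commutes with rotations and reflections, so it preserves the degree. Taylor's formula for the plane wave then shows that the part of $v$ of degree greater than $j$ has norm at most $C^j/j!$. The other components are $H_l(x)F_l^{b'}(|x|^2)$, with $b'=-k^2(1+c_*)/4$ and $\|H_l\|_{L^2(B)}\le C$. Truncate each series $F_l^{b'}$ after $t^j$. This gives a polynomial of degree at most $3j\le L$, with total error at most $C^j/j!$. □

**Remark 5.1.** By (5.4), for small $\mathfrak d$ each fixed Fourier mode of $q_1-q_2$ is bounded by $C(\log(1/\mathfrak d))^{-2s-2}$. By (5.5) and (4.4), the pair $q_L,q_*$ has $\mathfrak d\le C2^{-L}$. So this modulus is sharp under (C), and near-field data do not restore Hölder stability.

The last proof uses a second-order open mapping argument of the kind found in geometric control [AS04, Chapter 20]. For a first-order construction of media invisible in finitely many directions, see [BCN15].

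*Proof of Theorem 2.3.* Let $x_0\in\mathcal O$ be a Lebesgue point of $\psi$ with $\psi(x_0)\ne0$. Fix an integer $L>p(2m+n+4)$. We write $x=x_0+\rho y$ with $y\in B$, and let $\rho\to0$.

*Step 1: reduction to finitely many waves.* Let $\mathcal S_j$ be the Banach space of solutions of (1.1) in $\mathcal O$, with $q=q_0$, for which the norm $\sup|x-x_0|^{-j}|u(x)|$ is finite. If $u\in\mathcal S_j$, then $\Delta u=O(|x-x_0|^{j-1/2})$. Hence $u$ is a harmonic polynomial plus $O(|x-x_0|^{j+3/2})$. This classical fact follows by subtracting from the Newton kernel its Taylor polynomial of degree $j+1$; see [CF85].

Consequently, $\mathcal S_j/\mathcal S_{j+1}$ embeds in the homogeneous harmonic polynomials of degree $j$. We can therefore write $\mathcal S_0=\mathcal H\oplus\mathcal S_L$, where $\mathcal H$ has a basis $e_1,\dots,e_r$ such that

$$e_i^\rho(y):=\rho^{-j_i}e_i(x_0+\rho y)\to P_i(y)$$

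uniformly on $B$. Here the $j_i$ are integers and the $P_i$ are linearly independent polynomials. The decomposition is bounded, by the open mapping theorem. Thus on $|y|\le1$, uniformly in $d$, the field $u_{q_0}(\cdot,d)$ is a bounded element of $\mathcal H$ plus $O(\rho^L)$.

*Step 2: rescaling.* The operator

$$\mathcal G=(I-\mathcal K_{q_0})^{-1}\Phi=\Phi+k^2\Phi q_0(I-\mathcal K_{q_0})^{-1}\Phi$$

has a symmetric kernel. The map $x\mapsto\Phi(x-\cdot)$ is continuous into $L^2(B)$, so this kernel is the Newton kernel $\Phi_0(x-x')$ plus a continuous function. Hence

$$\mathcal G_\rho(y,y'):=\rho^{n-2}\mathcal G(x,x')=\Phi_0(y-y')+c_\rho+o(1)$$

uniformly, with a constant $c_\rho=O(|\log\rho|)$.

Let $h(x)=(k\rho)^{-2}V(y)$, where $V\in C_c^\infty(B)$ and $\|V\|_\infty=o(\rho^2)$. We have $u_{q_0+h}=u_{q_0}+k^2\mathcal G(hu_{q_0+h})$. So (4.2) becomes

$$(G_{q_0+h}-G_{q_0})(\hat x,d)=C_nk^{-2}\rho^{n-2}\,T_V\big[u_{q_0}(\cdot,d),u_{q_0}(\cdot,-\hat x)\big], \tag{5.6}$$

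where $T_V$ is the symmetric form

$$T_V[u,v]=\int_Bv\,V(I-\mathcal G_\rho V)^{-1}u\,dy.$$

Identify symmetric $r\times r$ matrices with $\mathbb C^J$, where $J=r(r+1)/2$. The Neumann series gives

$$\mathbf T_\rho(V):=\big(T_V[e_i^\rho,e_j^\rho]\big)_{i,j}=\mathbf A_\rho V+\mathbf B_\rho(V,V)+O(|\log\rho|^2\|V\|_\infty^3),$$

with $\mathbf A_\rho$ linear and $\mathbf B_\rho$ symmetric bilinear. Define $\mathbf A_0$ and $\mathbf B_0$ in the same way, with $P_i$ and $\Phi_0$ in place of $e_i^\rho$ and $\mathcal G_\rho$.

*Step 3: the quadratic term.* A nontrivial linear combination of the $J$ components of $\mathbf B_0$ is a form with kernel $U(y,y')\Phi_0(y-y')$, where $U$ is a nonzero symmetric polynomial. This form has infinite rank on $C_c^\infty(B)$. Otherwise the functions $U(\cdot,y')\Phi_0(\cdot-y')$, $y'\in B$, would span a finite-dimensional space. But for infinitely many $y'$ such a function has singular support exactly $\{y'\}$.

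By compactness of the unit sphere of $\mathbb C^J$, there is a finite-dimensional $\mathbb E\subset C_c^\infty(B)$ on which all these forms have rank greater than $2(J^2+J+r+1)$. Hence the values $\mathbf B_0(V,V)$ span $\mathbb C^J$ on every subspace of $\mathbb E$ of codimension at most $J^2+J+r+1$.

Choose a subspace $\mathbb E_\rho\subset\mathbb E$ of codimension $J+r+1$ on which

$$\mathbf A_\rho V=0,\qquad\int Ve_i^\rho\,dy=0\quad(1\le i\le r),\qquad\int V(y)\psi(x_0+\rho y)\,dy=0. \tag{5.7}$$

Along a sequence $\rho\to0$, these subspaces converge to a subspace $\mathbb E_0$ of the same codimension. By the spanning property, we can choose successively $V_1,\dots,V_J\in\mathbb E_0$ such that $\mathbf B_0(V_i,V_j)=0$ for $i\ne j$ and the vectors $\mathbf B_0(V_i,V_i)$ form a basis of $\mathbb C^J$. Take $V_i^\rho\in\mathbb E_\rho$ with $V_i^\rho\to V_i$.

*Step 4: conclusion.* Fix $V_0\in C_c^\infty(B)$ with $\int V_0=1$, and put

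$$V=\epsilon\sum_{i=1}^Jz_iV_i^\rho+\epsilon^2V_0,\qquad\epsilon=\rho^{m+3},\quad z\in\mathbb C^J.$$

The first condition in (5.7) removes the term of order $\epsilon$ from $\mathbf T_\rho(V)$. The second removes $c_\rho$ from the term of order $\epsilon^2$. Thus, locally uniformly in $z$,

$$\epsilon^{-2}\mathbf T_\rho(V)\to\mathbf A_0V_0+\sum_{i=1}^Jz_i^2\,\mathbf B_0(V_i,V_i).$$

The limit has Brouwer degree $2^J$ on a large ball. For small $\rho$ in our sequence, there is therefore a $z$ in that ball with $\mathbf T_\rho(V)=0$.

For the corresponding $h$, the form $T_V$ vanishes on $\mathcal H\times\mathcal H$. Step 1 and (5.6) give $\|G_{q_0+h}-G_{q_0}\|_{L^\infty}=O(\rho^L)$. We also have $\|h\|_{C^m}=O(\rho)$, so $q_0+h\in\mathcal Q$ for small $\rho$. Finally, the last condition in (5.7) gives

$$\langle h,\psi\rangle=k^{-2}\rho^{2m+n+4}\big(\psi(x_0)+o(1)\big).$$

The theorem follows from the choice of $L$. □

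## Appendix A. Products of solutions in the plane

We need a uniform version of Bukhgeim's argument [Buk08]. As in [BIY15], we average over the stationary point.

**Lemma A.1.** *Let $n=2$, $\chi\in C_c^\infty(B_2)$ and $M,\lambda_1,\epsilon>0$. There is $C$ with the following property. Suppose that $\|V_j\|_{L^\infty(B_2)}\le M$ for $j=1,2$, and that $|\xi|\le\lambda_1$. Then there is a function*

$$U=\int_{B_2}g(z)\,u_1^zu_2^z\,dz,$$

*where $(\Delta+V_j)u_j^z=0$ in $B_2$ and $|g(z)|+\|u_j^z\|_{L^2(B_2)}\le C$, such that*

$$\|\chi(U-e^{-ix\cdot\xi})\|_{H^{1/10}}\le\epsilon.$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Put $\sigma=1/10$ and $\phi_z(x)=2\operatorname{Re}(x-z)^2$, and let $\tau\ge2$. Convolution with $\frac{2\tau}\pi e^{i\tau\phi_0}$ is the Fourier multiplier

$$e^{-i(\eta_1^2-\eta_2^2)/(8\tau)}. \tag{A.1}$$

For $v$ supported in $\bar B_2$ and $z\in B_2$, interpolation gives $\|e^{i\tau\phi_z}v\|_{H^{-\sigma}}\le C\tau^\sigma\|v\|_{H^{-\sigma}}$. Up to a unimodular factor, the Fourier transform of $e^{i\tau\phi_z}v$ is that of $e^{i\tau\phi_0}v$ translated by $4\tau\bar z$. Also,

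$$\int_{B_2}\langle\eta-4\tau\bar z\rangle^{-2}dz\le\frac{C\log\tau}{(\tau+|\eta|)^2}\le C\tau^{-2+2\sigma}\langle\eta\rangle^{-2\sigma}\log\tau.$$

Since $4\sigma<1/2$, these facts give

$$\int_{B_2}\|e^{i\tau\phi_z}v\|_{H^{-1}}^2\,dz\le C\tau^{-3/2}\|v\|_{H^{-\sigma}}^2. \tag{A.2}$$

Let $\mathcal C,\bar{\mathcal C}:L^2(B_2)\to H^1(B_2)$ be the Cauchy transforms inverting $\bar\partial$ and $\partial$. Define

$$S_1f=-\tfrac14\,\mathcal C\big(e^{-i\tau\phi_z}\bar{\mathcal C}(e^{i\tau\phi_z}V_1f)\big),$$

and define $S_2$ by using $V_2$ and exchanging the two transforms. By (A.1), multiplication by $e^{-i\tau\phi_z}$ tends weakly to zero as $\tau\to\infty$, uniformly in $z$. Both transforms are compact on $L^2(B_2)$. Therefore $\|S_j\|_{L^2\to L^2}\le1/2$ for large $\tau$, uniformly in $z$ and $V_j$.

Solve $r_j=S_j(1+r_j)$. Then

$$u_1^z=e^{i\tau(x-z)^2}(1+r_1),\qquad u_2^z=e^{i\tau(\bar x-\bar z)^2}(1+r_2)$$

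are solutions, and $u_1^zu_2^z=e^{i\tau\phi_z}(1+r_1)(1+r_2)$. By the mapping property of the Cauchy transforms and its dual,

$$\|r_j\|_{H^1(B_2)}\le C\|S_j1\|_{H^1(B_2)}\le C\|e^{i\tau\phi_z}V_j1_{B_2}\|_{H^{-1}}.$$

Hence (A.2) gives $\int_{B_2}\|r_j\|_{H^1}^2dz\le C\tau^{-3/2}$.

Choose $\tilde\chi\in C_c^\infty(B_2)$ equal to $1$ on $\operatorname{supp}\chi$, and set $g(z)=\frac{2\tau}\pi\tilde\chi(z)e^{-iz\cdot\xi}$. By (A.1), the part of $\chi U$ that does not involve $r_1$ or $r_2$ differs from $\chi e^{-ix\cdot\xi}$ by $O(\tau^{-1})$ in $H^\sigma$.

Pair the remaining part with $v\in H^{-\sigma}$. In two dimensions $\|r_1r_2\|_{H^\sigma}\le C\|r_1\|_{H^1}\|r_2\|_{H^1}$, so the pairing is at most

$$C\tau\int_{B_2}\Big(\|e^{i\tau\phi_z}\chi v\|_{H^{-1}}\big(\|r_1\|_{H^1}+\|r_2\|_{H^1}\big)+\tau^\sigma\|v\|_{H^{-\sigma}}\|r_1\|_{H^1}\|r_2\|_{H^1}\Big)dz.$$

By (A.2) and Cauchy-Schwarz, this is at most $C\tau^{-2/5}\|v\|_{H^{-\sigma}}$. A sufficiently large fixed $\tau$ proves the lemma. □
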